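# THE SECOND-ORDER TERM IN THE OPTIMAL EFFICIENCY OF MULTIPOINT ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $E(f)$ be the optimal efficiency, in the sense of Kung and Traub, of rational iterations without memory for a simple zero of $f$. Suppose that one evaluation of $f$ costs $c$ and that no derivative is cheaper. The bounds of Kung and Traub and of Colbrook place $1/E(f)-c$ between $1$ and $O(\sqrt c)$. We prove that for large $c$ it lies between constant multiples of $\log\log c$ and $(\log\log c)^2$. If only nonscalar multiplications and divisions are charged, its exact order is $\log\log c$.

## TABLE OF CONTENTS

1. Introduction
2. Basic Concepts
3. Iterations with Small Combinatory Cost
4. The Structure of Iterations of Nearly Optimal Order
5. A Lower Bound on Combinatory Cost
6. Theorems on Optimal Efficiency
7. An Open Question

## 1. INTRODUCTION

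Kung and Traub [73] charge a rational iteration both for its evaluations and for the arithmetic which combines them. Let $E(f)$ be the resulting optimal efficiency. Suppose that an evaluation of $f$ costs $c$ and that no derivative is cheaper. They proved that $1/E(f)\le c+O(\sqrt c)$. They also conjectured that $1/E(f)\ge c+1$, and reduced this to their conjecture that $n$ evaluations give order at most $2^{n-1}$. After partial results by Woźniakowski [76] and Wasilkowski [81], that order bound was proved by Colbrook [26]. The leading term of $1/E(f)$ is therefore known.

We improve both bounds on the next term. For large $c$ we show that

$$c+\kappa_1\log\log c\ \le\ \frac1{E(f)}\ \le\ c+\kappa_2(\log\log c)^2 ,$$

with absolute constants $\kappa_1,\kappa_2>0$. For the efficiency $E^*$ which counts nonscalar operations only, the bounds meet:

$$\frac1{E^*(f)}=c+\Theta(\log\log c).$$

The lower bounds hold for all rational iterations without memory, with derivatives of any orders at any points. The upper bounds are attained with values of $f$ only.

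Section 2 fixes the model. Section 3 constructs the iterations. Sections 4 and 5 show that every iteration of nearly optimal order must do comparably many nonscalar operations. The efficiency bounds, including bounds for a prescribed number of evaluations, are deduced in Section 6. The last section describes the gap which remains.

## 2. BASIC CONCEPTS

An *iteration* $\varphi$ with $n$ evaluations is a straight-line program with input $x$ and real constants. Besides the four arithmetic operations it contains instructions

$$y_j=f^{(d_j)}(z_j),\qquad j=1,\dots,n,$$

where $d_j\ge0$ is fixed and $z_j$ is any quantity already computed. The output is called $z_{n+1}$. The same program serves all $f$. It does not branch, except that if an evaluation of $f$ itself returns zero, it stops and outputs that point. This model covers the one-point and multipoint iterations of Kung and Traub [73], together with the procedures which compute them.

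The *order* $p(\varphi)$ is the supremum of the numbers $p$ with the following property. For every real analytic $f$ with a simple zero $\alpha$, the program runs for all $x\ne\alpha$ near $\alpha$ and outputs $\alpha+O(|x-\alpha|^p)$. We assume $p(\varphi)>1$, and we write $\log$ for $\log_2$.

Let $a(\varphi)$ be the number of arithmetic operations. Let $a^*(\varphi)\le a(\varphi)$ be the number of *nonscalar* ones, that is, multiplications and divisions other than by constants. This is the count used by Paterson [72]. Given the costs $c(f^{(i)})$ of single evaluations, put $c_f=\min_i c(f^{(i)})$ and

$$e(\varphi,f)=\frac{\log p(\varphi)}{\sum_{j=1}^n c(f^{(d_j)})+a(\varphi)} .$$

For a family of iterations, $E(f)$ is the supremum of $e(\varphi,f)$, and $E_n(f)$ is the supremum over the members with $n$ evaluations. Replacing $a$ by $a^*$ defines $e^*$, $E^*$ and $E_n^*$.

Throughout, $h=x-\alpha$, and $v(u)$ is the order of vanishing of $u$ at $h=0$, with $v(0)=\infty$.

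We use the following standard facts. For the first three see Bürgisser, Clausen and Shokrollahi [97].

1. For polynomials of degree $O(k)$, multiplication, division with remainder by a monic polynomial, and inversion modulo $y^{O(k)}$ take $O(k\log 2k)$ operations, of which $O(k)$ are nonscalar. We call a computation within these bounds a *step of size $k$*.
2. The *adjoints* of a computed quantity are its derivatives with respect to additive perturbations of the intermediate results. One backward sweep computes all of them, with at most two nonscalar operations for each nonscalar operation of the program (Baur and Strassen [83]).
3. If rational functions are computed with $L$ nonscalar operations, the closure of their graph has degree at most $2^L$ (Strassen [73]).
4. On an irreducible variety $V$ of dimension $s$ over an algebraically closed field, the polynomials of degree at most $d$ span a space of functions of dimension at most $\deg V\cdot\binom{d+s}{s}$ (Chardin [89]).

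**Lemma 2.1.** *Let $F\subset K$ be fields of characteristic zero. Suppose $u_1,\dots,u_r\in K$ are computed from $s$ elements of $K$ by a program with constants in $F$ and $L$ nonscalar operations. Then the monomials of degree at most $d$ in the $u_i$ span an $F$-space of dimension at most $2^L\binom{d+s}{s}$.*

*Proof.* Run the program on $s$ indeterminates. Facts 3 and 4 give the bound for the resulting rational functions, because their linear independence is unchanged when $F$ is replaced by its algebraic closure. Every relation among them specializes to a relation among the $u_i$. ∎

## 3. ITERATIONS WITH SMALL COMBINATORY COST

We use inverse interpolation, as do Kung and Traub [74], but we discard old points periodically. That old points contribute exponentially little to the order is known from the iterations with memory of Traub [64]. Trojan [78] studied the reduction of combinatory cost for one-point iteration.

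The difficulty for multipoint iteration is that each point depends on the preceding evaluation, so fast interpolation cannot be applied directly. We combine product trees (Borodin and Moenck [74]) with a recursion on truncated polynomials, in the manner of the fast Euclidean algorithm. The interpolation is only approximate, and we show that this loses no order.

Fix $f$, and let $g$ be its local inverse, so that $g(0)=\alpha$. Put $\mathcal O=\mathbb R[[h]]$ and $\mathcal A=\mathcal O[[y]]$. Then $g\in\mathcal A$. We start with

$$z_1=x,\qquad z_2=x+f(x),$$

and we always take $y_j=f(z_j)$. All computed quantities will be meromorphic germs in $h$. If some $y_j$ vanishes identically, the program stops with the exact zero, so we assume that none does. Put $\nu_j=v(y_j)=v(z_j-\alpha)$. In this section $u=O(y_j^s)$ means $v(u)\ge s\nu_j$.

We have $1=\nu_1\le\nu_2$ and $y_1\ne y_2$. The construction will maintain

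$$\nu_j\ge\nu_{j-1}+\nu_{j-2},\qquad j\ge3. \tag{3.1}$$

For $j\ge 3$ this implies

$$\nu_j>\nu_{j-1},\qquad \nu_j\ge2\nu_{j-2},\qquad \sum_{i<j}\nu_i\le2\nu_j. \tag{3.2}$$

The last inequality follows by summing $\nu_i\le\nu_{i+2}-\nu_{i+1}$ over $i\le j-2$.

For a set $I$ of indices let $\Pi_I=\prod_{j\in I}(y-y_j)$. By repeated division by $y-y_j$, every $u\in\mathcal A$ is congruent modulo $\Pi_I\mathcal A$ to a polynomial in $\mathcal O[y]$ of degree less than $|I|$. We denote it by $u\bmod\Pi_I$. A *block* is a set of consecutive indices, all at least 3. In the next two lemmas $B$ is a block of size $k$ with least element $b$, and (3.1) is assumed up to its last element.

**Lemma 3.1.** *Let $\deg T<k$ and $s\ge0$, and suppose $T(y_j)=O(y_j^{s+k+1})$ for $j\in B$. Then all coefficients of $T$ are $O(y_b^s)$, and $T\in\Pi_B\mathcal O[y]+y^s\mathcal O[y]$.*

*Proof.* By (3.2), $v(\Pi_B'(y_j))\le(k+1)\nu_j$. Lagrange's formula gives the first assertion. It also shows that the polynomial $\rho$ interpolating the values $T(y_j)/y_j^s$ lies in $\mathcal O[y]$. Finally, $T-y^s\rho\in\mathcal O[y]$ is divisible by the monic polynomial $\Pi_B$. ∎

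**Lemma 3.2.** *Let $I\subset\{1,\dots,b-1\}$. Let $\omega$, of degree $O(k)$, be $\Pi_I$ or its truncation modulo a positive power of $y$. Then $v(\omega(y_j))\le2\nu_j$ for $j\in B$. For $s=O(k)$, a step of size $k$ computes from $\omega$, $\Pi_B$ and $y_b$ a polynomial $V$ of degree $O(k)$ with*

$$V(y_j)\,\omega(y_j)=1+O(y_j^s),\qquad j\in B.$$

*Proof.* Put $Y=y/y_{b-1}$. Then $\omega/\omega(0)\in1+Y\mathcal O[Y]$. Since $v(y_j/y_{b-1})>0$ for $j\in B$, we get $v(\omega(y_j))=v(\omega(0))\le2\nu_j$.

Let $V_0=\omega^{-1}\bmod y^{2s}$, so that $V_0\omega\in1+Y^{2s}\mathcal O[Y]$. For $j>b$, (3.2) gives $v(y_j/y_{b-1})\ge\nu_j/2$, so $V_0$ has the required accuracy at $y_j$. Add to $V_0$ the multiple of $\Pi_B/(y-y_b)$ which makes its value at $y_b$ exactly $1/\omega(y_b)$. ∎

A *window* is a set $I$ of at least two consecutive indices which ends with the latest evaluation. A *state of precision $s$* for $I$ is a pair $P,\omega\in\mathcal O[y]$, both of degree less than $s$, such that

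$$\omega\equiv\Pi_I \pmod{y^s},\qquad g-P\in\omega\mathcal A+y^s\mathcal A .$$

Truncating a state gives a state of lower precision.

A *record* of a block $B$ of size $k$ is a triple $(\Pi,Q,W)$ with $\deg W<k$ and

$$\Pi=\Pi_B,\qquad Q=\sum_{j\in B}\frac{z_j\Pi}{y-y_j},\qquad W(y_j)\Pi'(y_j)=1+O(y_j^{8k})\quad(j\in B).$$

For a record we have

$$(QW)(y_j)=z_j+O(y_j^{8k}),\qquad j\in B. \tag{3.3}$$

**Lemma 3.3.** *Let $k$ be a power of 2, and suppose (3.1) holds so far. From a state of precision $4k$ for $I$, one can make the next $k$ evaluations and compute a record of their block, in such a way that each new index $j$ satisfies*

$$\nu_j\ge\sum_{\min I\le i<j}\nu_i. \tag{3.4}$$

*This takes $O(k\log^2 2k)$ operations, of which $O(k\log2k)$ are nonscalar.*

*Proof.* Note that (3.4) maintains (3.1). For $k=1$ take $z_j=P(0)$. Then $\alpha-z_j\in\Pi_I(0)\mathcal O$, which is (3.4). The record is $(y-y_j,z_j,1)$.

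We pass from $k$ to $2k$. Let $(P,\omega)$ have precision $8k$. Apply the procedure for $k$ to its truncation, obtaining a block $B_1$ with record $(\Pi_1,Q_1,W_1)$.

*Updating the state.* Apply Lemma 3.2 to $\omega$ and $B_1$ with $s=8k$, and compute

$$T=(Q_1W_1-P)V\bmod\Pi_1 .$$

Write $g=P+\omega u+y^{8k}\rho$ with $u,\rho\in\mathcal A$. For $j\in B_1$ we have $g(y_j)=z_j$ and $v(\omega(y_j))\le2\nu_j$. With (3.3), this shows that both $u(y_j)$ and $T(y_j)$ equal

$$\frac{z_j-P(y_j)}{\omega(y_j)}+O(y_j^{8k-2}).$$

Since $8k-2\ge4k+k+1$, Lemma 3.1 applies to $T-(u\bmod\Pi_1)$ with $s=4k$. Hence $T\in\mathcal O[y]$ and $u-T\in\Pi_1\mathcal A+y^{4k}\mathcal A$. Therefore

$$(P+\omega T,\ \omega\Pi_1)\bmod y^{4k}$$

is a state of precision $4k$ for $I\cup B_1$. Apply the procedure for $k$ to it, obtaining $B_2$ with record $(\Pi_2,Q_2,W_2)$.

*Merging the records.* Put $\Pi=\Pi_1\Pi_2$ and $Q=Q_1\Pi_2+Q_2\Pi_1$. By Lemma 3.2 compute $V_1$ with $(\Pi_1V_1)(y_j)=1+O(y_j^{10k})$ on $B_2$. Divide with remainder:

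$$1-\Pi_1V_1=\Pi_2V_2+T_1,\qquad\deg T_1<k.$$

By Lemma 3.1, the coefficients of $T_1$ are $O(y_b^{8k})$, where $b=\min B_2$. Hence $(\Pi_2V_2)(y_j)=1+O(y_j^{8k})$ on $B_1$. Put

$$W_0=W_1\Pi_2V_2^2+W_2\Pi_1V_1^2 .$$

At the points of $B_1$ we have $W_0\Pi'=(W_1\Pi_1')(\Pi_2V_2)^2$, and symmetrically at those of $B_2$. Thus $(W_0\Pi')(y_j)=1+O(y_j^{8k})$ on both blocks. The Newton step

$$W=W_0(2-W_0\Pi')\bmod\Pi$$

squares these errors, so $(\Pi,Q,W)$ is a record of $B_1\cup B_2$.

Apart from the two recursive calls we used a bounded number of steps of size $k$. The cost bounds follow. Every scalar by which we divide is a nonzero germ, so the program runs for small $h\neq0$. ∎

Let $m\ge2$ be a power of 2. Begin with the window $I=\{1,2\}$ and the state $(g\bmod\Pi_I,\Pi_I)$, found by linear interpolation. Apply Lemma 3.3 with $k=m$, obtaining a block $B$ with record $(\Pi,Q,W)$. By (3.3), Lemma 3.1 applies to $(QW\bmod\Pi)-(g\bmod\Pi)$ with $s=4m$. So $(QW\bmod\Pi,\Pi)$ is a state of precision $4m$ for the window $B$. Continue from this state in the same way. Let $\varphi_{n,m}$ be the iteration which stops as soon as $z_{n+1}$ has been computed.

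Suppose the sum of the $\nu_i$ over the window is $\Sigma$ at the start of a block. By (3.4), the successive points of the block have $\nu_j\ge\Sigma,2\Sigma,4\Sigma,\dots$. The next block therefore starts with a sum of at least $(2^m-1)\Sigma$. Initially $\Sigma\ge2$, and at most $1+n/m$ blocks are begun. We have proved

**Theorem 3.1.** *Let $n\ge2$, and let $m$ be a power of 2 with $2\le m\le2n$.*

1. *$\varphi_{n,m}$ uses $n$ values of $f$ and no derivatives.*
2. *$p(\varphi_{n,m})\ge2^{n-1}(1-2^{-m})^{\lfloor(n-2)/m\rfloor}$. In particular, $\log p(\varphi_{n,m})\ge(1-2^{-m})(n-1)$.*
3. *$a(\varphi_{n,m})=O(n\log^2m)$ and $a^*(\varphi_{n,m})=O(n\log m)$.*

**Example 3.1.** With 1602 evaluations the largest possible value of $\log p$ is 1601. The iteration $\varphi_{1602,16}$ falls short of this by less than $0.003$. Repeating an 18-evaluation iteration of optimal order 89 times uses as many evaluations and gives only $\log p=1513$.

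## 4. THE STRUCTURE OF ITERATIONS OF NEARLY OPTIMAL ORDER

Let $\varphi$ be any iteration with $n$ evaluations, and put

$$\Delta=n-1-\log p(\varphi).$$

Colbrook [26] proves $\Delta\ge0$. He uses polynomial perturbations which preserve the observed data, and obtains exponents each equal to the sum of its predecessors. Up to (4.6) we give a version of that argument for rational programs, using derivations in place of Wronskians. We need this version because it records the loss at each evaluation.

Let $k_0$ be the field generated over $\mathbb Q$ by the constants of $\varphi$, and let $N=(n+2)^2$. Choose real numbers $\alpha,b_1,\dots,b_N$ algebraically independent over $k_0$. In this section and the next we run $\varphi$ on the test function

$$f(z)=\sum_{i=1}^Nb_i(z-\alpha)^i .$$

The computation takes place in $K=k_0(\alpha,b_1,\dots,b_N)(h)$. Now let $\mathcal O=\{u\in K:v(u)\ge0\}$. Let $\mathcal P_M$ be the polynomials in $\mathcal O[z]$ of degree at most $M$. Write $g_l$ for the coefficient of $(z-\alpha)^l$ in a polynomial $g$, and put $\eta_j=z_j-\alpha$.

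Call a derivation $D$ of $K$ *admissible* if it vanishes on $k_0(x)$ and satisfies $D\alpha\in h\mathcal O$ and $Db_i\in\mathcal O$ for all $i$. These values may be prescribed freely. Since $D\mathcal O\subset\mathcal O$ and $Dh=-D\alpha$,

$$v(Du)\ge v(u),\qquad u\in K. \tag{4.1}$$

Let $g^D$ be obtained by applying $D$ to the coefficients of $g$ in powers of $z$. The chain rule gives

$$D\big(g^{(d)}(u)\big)=(g^D)^{(d)}(u)+g^{(d+1)}(u)\,Du,\qquad Dg_l=(g^D)_l+(l+1)g_{l+1}D\alpha. \tag{4.2}$$

Every $g\in\mathcal P_N$ with $v(g_0)\ge1$ equals $f^D$ for an admissible $D$. Indeed, with $b_{N+1}=0$, take

$$D\alpha=-g_0/b_1,\qquad Db_i=g_i+(i+1)b_{i+1}D\alpha. \tag{4.3}$$

For an $\mathcal O$-module $\Lambda\subset\mathcal P_M$ define

$$\Lambda^{(i)}=\{g\in\Lambda:g_0=\dots=g_{i-1}=0\},\qquad\sigma_i(\Lambda)=\min\{v(g_i):g\in\Lambda^{(i)}\}.$$

Call $\Lambda$ *$D$-stable* if $g^D\in\Lambda$ for all $g\in\Lambda$.

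**Lemma 4.1.** *Let $D$ be admissible with $t=v(D\alpha)<\infty$, and let $\Lambda$ be $D$-stable.*

1. *If $g\in\Lambda^{(i)}$ and $l\ge i$, then $v(g_l)\ge\sigma_i(\Lambda)-(l-i)t$.*
2. *If $Du=0$ and $\Lambda'=\{g\in\Lambda:g^{(d)}(u)=0\}$, then $\Lambda'$ is $D$-stable and $\sigma_i(\Lambda')\le\sigma_{i+1}(\Lambda)+t$.*

*Proof.* 1. Use induction on $i$, and for fixed $i$ on $l$. The case $l=i$ is the definition. To pass from $l$ to $l+1$ it suffices, by (4.1) and (4.2), to show that $v((g^D)_l)\ge\sigma_i-(l-i)t$.

If $i=0$ or $g_i=0$, then $g^D\in\Lambda^{(i)}$ and this is the induction hypothesis. Otherwise $g^D\in\Lambda^{(i-1)}$ and $(g^D)_{i-1}=-ig_iD\alpha\neq0$. Let $G\in\Lambda^{(i-1)}$ attain $\sigma_{i-1}$, and put $\gamma=(g^D)_{i-1}/G_{i-1}\in\mathcal O$. Then $g^D-\gamma G\in\Lambda^{(i)}$ and $v(\gamma)\ge\sigma_i+t-\sigma_{i-1}$. The two induction hypotheses give the required bound for $(g^D-\gamma G)_l$ and for $\gamma G_l$.

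2. Put $Lg=g^{(d)}(u)$. By (4.2), $L(g^D)=D(Lg)$, which gives stability. We may suppose that $\sigma_{i+1}(\Lambda)$ is finite and is attained by $G\in\Lambda^{(i+1)}$. By (4.1), $L(G^D)=\gamma LG$ for some $\gamma\in\mathcal O$. Then $G^D-\gamma G$ lies in $\Lambda'^{(i)}$, and its $i$th coefficient is $-(i+1)G_{i+1}D\alpha$. ∎

For $0\le j\le n$ define

$$\Lambda_j=\{g\in\mathcal P_N:g^{(d_i)}(z_i)=0\text{ for }i\le j\},\qquad t_j=\max(1,\sigma_0(\Lambda_j)),\qquad S_j=\sum_{i=0}^{j-1}t_i .$$

Thus $t_0=S_1=1$. If $t_j$ is finite, (4.3) gives an admissible $D_j$ with $f^{D_j}\in\Lambda_j$ and $v(D_j\alpha)=t_j$. By (4.2) and induction along the program, $D_j$ annihilates $z_1,y_1,\dots,z_j,y_j,z_{j+1}$. Hence $D_j\eta_{j+1}=-D_j\alpha$. From (4.1) and Lemma 4.1 we obtain

$$v(\eta_{j+1})\le t_j,\qquad\sigma_i(\Lambda_{j+1})\le\sigma_{i+1}(\Lambda_j)+t_j. \tag{4.4}$$

**Lemma 4.2.** *Let $1\le j\le n$. Let $\Gamma\subset\mathcal P_M$ be defined by $r$ conditions of the form $g^{(d)}(z_i)=0$ for each $i\le j$, with repetitions allowed. Then $\Gamma$ is $D_{j-1}$-stable, and $\sigma_l(\Gamma)\le rS_j$ whenever $l+rj\le M$. In particular, $t_j\le S_j$.*

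*Proof.* By induction on $j$, the numbers $t_0,\dots,t_{j-1}$ are finite, so $D_0,\dots,D_{j-1}$ exist. A module defined by conditions at $z_1,\dots,z_i$ is $D_{i-1}$-stable. Impose the conditions in the order of $i$ and apply Lemma 4.1(2) to each. This gives $\sigma_l(\Gamma)\le\sigma_{l+rj}(\mathcal P_M)+rS_j=rS_j$. ∎

In particular $z_{j+1}\ne\alpha$. The proof of this uses only the first $j$ evaluations, so the program does not stop early on our test function.

Define the *loss* $\delta_j=1-t_j/S_j\ge0$ for $1\le j\le n$. Then

$$S_{j+1}=(2-\delta_j)S_j. \tag{4.5}$$

By (4.4), $p(\varphi)\le t_n\le2^{n-1}\prod_{j=1}^n(1-\delta_j/2)$. Therefore

$$\sum_{j=1}^n\delta_j\le2\Delta. \tag{4.6}$$

We now show that four consecutive small losses force an evaluation of $f$ itself, at a point almost as accurate as the data permit.

**Lemma 4.3.** *Let $2\le j\le n-3$ and $0\le\lambda\le S_j/8$. Suppose that $t_i\ge S_i-\lambda$ for $j\le i\le j+3$. Then*

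$$d_{j+1}=0,\qquad v(\eta_{j+1})\ge t_j-2\lambda .$$

*Proof.* Write $S=S_j$, $t=t_j$, $t'=t_{j-1}$, $d=d_{j+1}$, $\eta=\eta_{j+1}$, $\sigma_i=\sigma_i(\Lambda_j)$ and $Lg=g^{(d)}(z_{j+1})$. We have

$$t'\le S/2<t-2\lambda .$$

Since $S\ge2$, the four numbers $t_i$ in the hypothesis exceed 1, and so $t_i=\sigma_0(\Lambda_i)$ for these $i$.

*Step 1: $L$ is small on polynomials vanishing at $\alpha$.* Let $i\in\{0,1,2\}$. Repeated use of (4.4) gives $t_{j+1+i}\le\sigma_i(\Lambda_{j+1})+S_{j+1+i}-S_{j+1}$. With Lemma 4.2 this yields

$$\sigma_i(\Lambda_{j+1})\ge S+t-\lambda,\qquad\sigma_i\le S. \tag{4.7}$$

Let $G^{[i]}\in\Lambda_j^{(i)}$ attain $\sigma_i$. By (4.7), $LG^{[i]}\ne0$.

Let $g\in\Lambda_j^{(i+1)}$ and put $\gamma=Lg/LG^{[i]}$. If $v(\gamma)<0$, then $G^{[i]}-g/\gamma$ lies in $\Lambda_{j+1}^{(i)}$, contradicting (4.7). So $\gamma\in\mathcal O$ and $g-\gamma G^{[i]}\in\Lambda_{j+1}^{(i)}$. Now (4.7) gives $v(\gamma)\ge t-\lambda$. Applying this successively, we find

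$$v(Lg)\ge v(LG^{[0]})+i(t-\lambda)\qquad\text{for }g\in\Lambda_j^{(i)},\ i=1,2,3. \tag{4.8}$$

*Step 2: an excluded form.* We claim that there is no $g\in\Lambda_{j+1}$ which satisfies, for some $\rho$ with $t'\le\rho<t-2\lambda$,

$$v(g_0)\le3S,\qquad v(g_l)\ge v(g_0)-l\rho\quad(l=1,2). \tag{4.9}$$

Suppose there is. Write

$$g=\gamma_0G^{[0]}+\gamma_1G^{[1]}+\gamma_2G^{[2]}+\tilde g,\qquad\gamma_i\in\mathcal O,\quad\tilde g\in\Lambda_j^{(3)}.$$

Since $\Lambda_j$ is $D_{j-1}$-stable, Lemma 4.1(1) gives $v(G^{[i]}_l)\ge\sigma_i-(l-i)\rho$. Comparing coefficients in turn, we get

$$v(\gamma_0)+\sigma_0=v(g_0),\qquad v(\gamma_i)+\sigma_i\ge v(g_0)-i\rho\quad(i=1,2).$$

Also $\sigma_0=t\ge\sigma_i-\lambda$. Hence, for $i=1,2$,

$$v(\gamma_i)+i(t-\lambda)\ge v(\gamma_0)+i(t-\lambda-\rho)-\lambda>v(\gamma_0).$$

Moreover $v(\gamma_0)\le3S-t\le17S/8<3(t-\lambda)$. By (4.8), $\gamma_0LG^{[0]}$ is the only term of least valuation in $Lg$. So $Lg\ne0$, a contradiction.

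*Step 3: the Euler operator.* Let $\Gamma$ consist of the $H\in\mathcal P_N$ with $H^{(d_i)}(z_i)=H^{(d_i+1)}(z_i)=0$ for all $i\le j$. By Lemma 4.2, $\Gamma$ is $D_{j-1}$-stable and $\sigma_0(\Gamma),\sigma_1(\Gamma)\le2S$. For $H\in\Gamma$ put

$$g=(z-z_{j+1})H'-dH .$$

Then $g^{(r)}=(z-z_{j+1})H^{(r+1)}+(r-d)H^{(r)}$. So $g$ satisfies all $j+1$ equations defining $\Lambda_{j+1}$. Its coefficients are

$$g_l=(l-d)H_l-(l+1)\eta H_{l+1}.$$

Suppose $v(\eta)<t-2\lambda$. Let $H\in\Gamma^{(1)}$ attain $\sigma_1(\Gamma)$. Then $g_0=-\eta H_1$, and $v(H_l)\ge v(H_1)-(l-1)t'$ by Lemma 4.1(1). If $v(\eta)\ge0$, then $g$ lies in $\Lambda_{j+1}$ and satisfies (4.9) with $\rho=\max(t',v(\eta))$. If $v(\eta)<0$, the same is true of $g/\eta$. Both cases are excluded by Step 2. Hence $v(\eta)\ge t-2\lambda>t'$.

Suppose now that $d\ge1$. Let $H\in\Gamma$ attain $\sigma_0(\Gamma)$, so that $v(H_l)\ge v(H_0)-lt'$. Then $g_0=-dH_0-\eta H_1$ has valuation $v(H_0)$, and $g\in\Lambda_{j+1}$ satisfies (4.9) with $\rho=t'$. This is also excluded. ∎

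Suppose $d_{j+1}\ge1$ and $2\le j\le n-3$. Lemma 4.3 with $\lambda=S_j/8$, together with (4.5), shows that $8\cdot2^i\delta_{j+i}>1$ for some $i\in\{0,1,2,3\}$. The number of such $j$ is therefore at most $120\sum\delta_j$. From (4.6) we obtain

**Theorem 4.1.** *Every iteration makes at most $4+240\Delta$ evaluations of derivatives of positive order.*

## 5. A LOWER BOUND ON COMBINATORY COST

We show that a stretch of the program with small losses can be turned into a program which approximately computes high powers of many independent quantities. We then apply Lemma 2.1. Combining differentiation with the degree bound is the method of Baur and Strassen [83]. Counting monomials in such arguments goes back to Schönhage [76]. Here the counting is what allows the powers to be approximate.

Let $m\ge128$. Call an index $q\ge2$ *good* if $q+4m-1\le n$ and $\delta_j\le2^{-4m}$ for $q\le j<q+4m$. Fix a good $q$, and put

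$$S=S_q,\qquad\lambda=2^{3-m}S,\qquad F=k_0(x,y_1,\dots,y_q).$$

By (4.5), $S_j-t_j\le\lambda$ for $q\le j\le q+3m+3$. So Lemma 4.3 and (4.4) give

$$d_j=0,\qquad S_{j-1}-3\lambda\le t_{j-1}-2\lambda\le v(\eta_j)\le t_{j-1}\qquad(q<j\le q+3m+1). \tag{5.1}$$

For indices in this range it follows that

$$v(\eta_{j+1})-v(\eta_j)\ge S_{j-1}-3\lambda\ge S/2. \tag{5.2}$$

Also $S_{j+1}-\lambda\ge2(S_j-\lambda)$, so $S_{q+m}\ge2^m(S-\lambda)$. Hence

$$t_{j-1}\ge v(\eta_j)\ge(3m+1)S\qquad(q+m<j\le q+3m). \tag{5.3}$$

For nonzero $u,u'$ write $u\approx u'$ if $v(u/u'-1)\ge S/2$. This equivalence relation respects products and quotients.

Everything computed before evaluation $q+1$ lies in $F$. For $q<k\le q+3m$, consider the part of the program which starts with that evaluation and ends with $z_{k+1}$. Regard $y_j=f(z_j)$ as an operation with derivative $f'(z_j)$, and let $w_{jk}$ be the adjoint of $z_{k+1}$ with respect to $y_j$.

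Let $D$ be admissible with $f^D\in\Lambda_q$. Then $D$ vanishes on $F$, and $Dy_j=f'(z_j)Dz_j+f^D(z_j)$. Applying $D$ to each instruction gives a triangular linear system whose only inhomogeneous terms are the $f^D(z_j)$. Thus

$$Dz_{k+1}=\sum_{j=q+1}^kw_{jk}f^D(z_j). \tag{5.4}$$

**Lemma 5.1.** *For $q+m<j\le k\le q+3m$,*

$$w_{jk}\approx-\frac1{b_1}\prod_{i=j+1}^k\Big(-\frac{\eta_i}{\eta_j}\Big).$$

*Proof.* We have $3mq\le N-n$. By Lemma 4.2 there is $G\in\mathcal P_{N-n}$ with $v(G(\alpha))\le3mS$ and

$$G^{(d)}(z_i)=0\qquad\text{for }i\le q,\quad\max(0,d_i-3m+1)\le d\le d_i .$$

By Leibniz's rule,

$$g=G\prod_{q<i\le k,\ i\ne j}(z-z_i)$$

lies in $\Lambda_q$, and $v(g(\alpha))\ge1$. Choose an admissible $D$ with $f^D=g$. By (4.3) and (5.4),

$$D\eta_{k+1}=w_{jk}\,g(z_j)+g(\alpha)/b_1 .$$

The left side has valuation at least $S_k-3\lambda$, by (4.1) and (5.1). By (5.1) and (5.3),

$$v(g(\alpha))\le3mS+(S_k-S)-t_{j-1}\le S_k-2S .$$

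Hence $w_{jk}\approx-g(\alpha)/(b_1g(z_j))$.

Since $v(G(z_j)-G(\alpha))\ge v(\eta_j)$, (5.3) gives $G(z_j)\approx G(\alpha)$. The other factors of $g(\alpha)/g(z_j)$ are $\eta_i/(\eta_i-\eta_j)$. By (5.2), such a factor is $\approx1$ for $i<j$ and $\approx-\eta_i/\eta_j$ for $i>j$. ∎

Now fix $k=q+2m$ and $J=\{q+m+1,\dots,q+2m\}$. For $j\in J$ and $1\le r\le m$, Lemma 5.1 gives

$$u_{j,r}:=\frac{w_{jk}}{w_{j,k+r}}\prod_{i=k+1}^{k+r}(-\eta_i)\ \approx\ \eta_j^{\,r}. \tag{5.5}$$

Put $R=\lfloor m^{1/7}\rfloor\ge2$.

**Lemma 5.2.** *The $R^{8m}$ products*

$$\prod_{j\in J}\prod_{l=0}^7u_{j,R^l}^{\,n_{jl}},\qquad0\le n_{jl}<R,$$

*are linearly independent over $F$.*

*Proof.* Consider the matrix $A_{ji}=D_{j-1}\eta_i/\eta_i$, where $i,j\in J$. Its entries lie in $\mathcal O$. For $i\le j$ we have $D_{j-1}z_i=0$, so $v(A_{ji})=t_{j-1}-v(\eta_i)$. By (5.1) and (5.2), this is at most $2\lambda$ for $i=j$ and at least $S/2$ for $i<j$.

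Every term of $\det A$ except the diagonal one contains an entry with $i<j$, and $S/2>2m\lambda$. Therefore $v(\det A)\le2m\lambda$. The derivations

$$\partial_j=\sum_{l\in J}(A^{-1})_{jl}D_{l-1},\qquad j\in J,$$

vanish on $F$ and satisfy

$$\partial_j\eta_j=\eta_j,\qquad\partial_j\eta_i=0\quad(i\in J,\ i\ne j),\qquad v(\partial_ju)\ge v(u)-2m\lambda .$$

By (5.5) and expansion in base $R$, the products in the lemma can be indexed as $U_\nu\approx\eta^\nu=\prod_{j\in J}\eta_j^{\nu_j}$, with $\nu\in\{0,\dots,R^8-1\}^J$. Suppose that $\sum\gamma_\nu U_\nu=0$, with $\gamma_\nu\in F$ not all zero. Let $\beta=\min_\nu v(\gamma_\nu\eta^\nu)$, attained at $\nu^*$. Then $X=\sum\gamma_\nu\eta^\nu$ has $v(X)\ge\beta+S/2$.

Apply to $X$, in any order, all the operators

$$\partial_j-l,\qquad j\in J,\quad0\le l<R^8,\quad l\ne\nu_j^* .$$

The result is a nonzero integer multiple of $\gamma_{\nu^*}\eta^{\nu^*}$, so it has valuation $\beta$. There are fewer than $mR^8\le m^3$ operators, and each lowers valuations by at most $2m\lambda$. Hence $S/2\le2m^4\lambda=2^{4-m}m^4S$. This is false for $m\ge128$. ∎

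Let $L$ be the number of nonscalar operations of $\varphi$ between evaluations $q+1$ and $q+3m+1$. We compute all the $u_{j,R^l}$ with constants in $F$. The inputs are $\alpha$ and the quantities $y_j,f'(z_j)$ for $q<j\le q+3m$, so there are $6m+1\le7m$ of them. The nonscalar costs are as follows.

- Repeating this part of $\varphi$ costs at most $L$.
- Each of the nine backward sweeps, for $z_{k+1}$ and the $z_{k+R^l+1}$, costs at most $2L+3m$.
- Forming the quantities (5.5) costs at most $17m$.

The products in Lemma 5.2 have degree at most $8mR$. By Lemma 2.1,

$$R^{8m}\le2^{19L+44m}\binom{8mR+7m}{7m}\le2^{19L+44m}(6R)^{7m}.$$

Thus $19L\ge m(\log R-63)$. For $m$ at least some absolute constant $m_0$, this gives

$$L\ge\frac{m\log m}{200}. \tag{5.6}$$

Finally, suppose that $n>4m$ and $\Delta\le2^{-5m}(n-1)$. Consider the indices $q=2+4mi$ with $0\le i<\lfloor(n-1)/(4m)\rfloor$. There are at least $(n-1)/(8m)$ of them, and they refer to disjoint parts of the program. By (4.6), the number which are not good is at most

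$$2^{4m+1}\Delta\le2^{1-m}(n-1)\le\frac{n-1}{16m}.$$

Summing (5.6) over the good ones, we obtain

**Theorem 5.1.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ be an integer. If $\varphi$ is an iteration with $n>4m$ evaluations and $\log p(\varphi)\ge(1-2^{-5m})(n-1)$, then*

$$a(\varphi)\ge a^*(\varphi)\ge\frac{(n-1)\log m}{3200}.$$

**Remark 5.1.** Theorems 3.1 and 5.1 match. For large $n$ and small $\delta>0$, the least nonscalar cost of achieving $\log p\ge(1-\delta)(n-1)$ with $n$ evaluations is $\Theta\big(n\log\min(n,\log(1/\delta))\big)$.

## 6. THEOREMS ON OPTIMAL EFFICIENCY

We treat two families together. For the family of all iterations put $\underline c=c_f$. For the family of iterations using values of $f$ only, put $\underline c=c(f)$. In both cases write $c=c(f)$, and let

$$\mu(n,c)=\min(n,\log c).$$

We assume that $\underline c$ is large and, when discussing $E_n$, that $n$ is large.

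Let $m$ be the least power of 2 with $m\ge\mu(n,c)$. If $m\ge n$, Theorem 3.1 gives $\log p(\varphi_{n,m})\ge n-1$. Otherwise $m\ge\log c$, and it gives $\log p(\varphi_{n,m})\ge(1-1/c)(n-1)$. In either case

$$\frac1{e(\varphi_{n,m},f)}\le\frac{nc}{n-1}+O(\log^2m),\qquad\frac1{e^*(\varphi_{n,m},f)}\le\frac{nc}{n-1}+O(\log m). \tag{6.1}$$

Conversely, let $\varphi$ be a member of the family with $n$ evaluations, and write $\log p(\varphi)=(1-\delta)(n-1)$. By (4.6), $\delta\ge0$. Hence

$$\frac1{e(\varphi,f)}\ge\frac1{e^*(\varphi,f)}\ge\frac{n\underline c}{n-1}+\delta\underline c+\frac{a^*(\varphi)}{n-1}. \tag{6.2}$$

Take $m=\lfloor\mu(n,\underline c)/10\rfloor$. If $\delta>2^{-5m}$, then $\delta\underline c\ge\sqrt{\underline c}$. Otherwise Theorem 5.1 bounds the last term from below by $(\log m)/3200$. From (6.1) and (6.2) we have

**Theorem 6.1.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for either family and for all sufficiently large $n$ and $\underline c$,*

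$$\frac{n\underline c}{n-1}+\kappa_1\log\mu(n,\underline c)\ \le\ \frac1{E_n(f)}\ \le\ \frac{nc}{n-1}+\kappa_2\log^2\mu(n,c).$$

*The same bounds hold for $E_n^*(f)$, with $\log^2$ replaced by $\log$.*

We now let $n$ vary. Taking $n=\lceil c\rceil$ in (6.1) gives $nc/(n-1)\le c+2$ and $m=O(\log c)$. This bounds $E(f)$ and $E^*(f)$ from below.

For the other direction, let $\varphi$ be any member of the family. Suppose that its evaluation cost is at least

$$\gamma\Big(n-\frac{\Delta+1}2\Big)=\gamma\Big(\log p(\varphi)+\frac{\Delta+1}2\Big). \tag{6.3}$$

This is always true with $\gamma=\underline c$. It is also true with $\gamma=c$ if $c_f\ge0.998\,c$. Indeed, by Theorem 4.1 there are at most $240(\Delta+1)$ derivative evaluations, and each of them then saves at most $c/500$.

From (6.3) and $\log p(\varphi)\le n$,

$$\frac1{e(\varphi,f)}\ge\frac1{e^*(\varphi,f)}\ge\gamma+\frac{\gamma(\Delta+1)}{2n}+\frac{a^*(\varphi)}n .$$

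If $(\Delta+1)/n\ge\gamma^{-1/2}$, the middle term on the right is at least $\sqrt\gamma/2$. Otherwise $n>\sqrt\gamma$ and $\Delta/(n-1)\le(\Delta+1)/n<\gamma^{-1/2}$. Then Theorem 5.1 applies with $m=\lfloor(\log\gamma)/10\rfloor$, and the last term is at least a constant times $\log\log\gamma$. This proves our main result.

**Theorem 6.2.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for either family and for sufficiently large $\underline c$,*

$$\frac1{c+\kappa_2(\log\log c)^2}\ \le\ E(f)\ \le\ \frac1{\underline c+\kappa_1\log\log\underline c},$$

$$\frac1{c+\kappa_2\log\log c}\ \le\ E^*(f)\ \le\ \frac1{\underline c+\kappa_1\log\log\underline c}.$$

*If $c_f\ge0.998\,c(f)$, then $\underline c$ may be replaced by $c=c(f)$ for the family of all iterations as well.*

**Remark 6.1.** The bounds on $E^*$ determine the order of the second term. We have $1/E^*(f)=c+\Theta(\log\log c)$ for iterations using values of $f$ only. The same holds for all iterations whenever $c_f\ge0.998\,c(f)$.

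**Remark 6.2.** Theorem 6.2 strengthens both bounds on $E(f)$ in Theorem 5.6 of Kung and Traub [73], and the bound on $E(f)$ in their Corollary 5.1. For large $c_f$ it also strengthens their Conjecture 6.1, since the constant 1 in $E(f)\le1/(c_f+1)$ is replaced by a quantity which tends to infinity.

**Remark 6.3.** These results are asymptotic and assume exact arithmetic. We have not optimized the constants, and the threshold $m_0$ is very large.

## 7. AN OPEN QUESTION

When additions and scalar multiplications are counted, our bounds on $1/E(f)-c$ still differ by a factor of order $\log\log c$, even if $c_f=c$. We have not closed this gap. The extra factor in Section 3 comes entirely from the cost per coefficient of polynomial multiplication. Multiplication in $O(k\log^{1-\epsilon}k)$ operations, with $0<\epsilon\le1$, replaces the exponent 2 in Theorem 6.2 by $2-\epsilon$. The Fourier transform announced in OpenAI [26] provides such a bound with a small $\epsilon$.

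**Question 7.1.** If $c_f=c(f)=c$, is $1/E(f)=c+O(\log\log c)$?
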